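# CRITICAL DIMENSIONS FOR THE OPTIMAL SOLUTIONS OF STOCHASTIC OPTIMIZATION PROBLEMS UNDER NONEMPIRICAL MEASURES

Claude

*Autonomous unpublished manuscript*

A stochastic optimization problem in $n$ variables is solved with its distribution replaced by a random measure that integrates every bounded function with the mean square accuracy of $\nu$ independent observations. We determine how good the solutions must be. For convex Lipschitz integrands on a compact convex set, the worst-case excess cost has order $\nu^{-1/2}$ if $n\le5$ and $\nu^{-2/(n-1)}$ if $n>5$. For Lipschitz integrands under standard second-order conditions, the expansion that yields asymptotic normality is guaranteed only for $n=1$, and the worst-case error of the solution has order $\nu^{-1/n}$ for $n\ge3$. If moments of even order $q$ are controlled, the critical dimensions are $2q+1$ and $q$. On suitably constructed integrands, the slow rates occur for every binary digital net, including linearly scrambled Sobol' points. Nested scrambling of the same points has the same variance for every integrand, yet we show that it gives excess cost $o_p(\nu^{-1/2})$ for every fixed Lipschitz problem on a compact set.

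*AMS subject classifications.* 90C15, 62F12, 65C05.

*Key words and phrases.* Stochastic programming, asymptotic normality, variance reduction, limited independence, scrambled nets, convex coverings.

**1. Introduction.** The expectation in a stochastic optimization problem can seldom be computed, so the distribution is replaced by a more convenient measure. Independent sampling is only one way to produce such a measure. Latin hypercubes, randomized quasi-Monte Carlo points and Markov chains are also in common use, and they are compared by the variance with which they integrate a given function. In optimization, however, the function that matters is selected after the measure has been drawn. Must a measure that is as good as an independent sample for every integral also be as good for decisions? The answer depends on the number of decision variables, and we find the critical numbers.

The problem is to minimize
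$$Ef(x)=\int f(x,\xi)\,P(d\xi),\qquad x\in R^n,$$
with constraints expressed by letting $f$ take the value $+\infty$. Replacing $P$ by a random probability measure $P^\nu$ gives an objective $E^\nu f$ and optimal solutions $x^\nu$. We study their distance from a true solution $x^*$, and the *excess cost*
$$\Delta^\nu=\sup\{Ef(x)-\inf Ef\mid x\in\arg\min E^\nu f\}.$$

Dupačová and Wets (1988) extended the theory of Huber (1967) to constraints, nondifferentiable criteria and measures that need not be empirical. Their normality theorem rests on their Assumption 4.7(i), which ties the subgradient error at $x^\nu$ to the error at $x^*$. Their Lemma 4.9 reduces it to two moment conditions, natural for any $P^\nu$ that is as accurate as the empirical measure, and one more hypothesis at the random point $x^\nu$. This leaves open whether such accuracy is enough by itself.

For independent samples the theory is well developed; see King and Rockafellar (1993), Shapiro (1993), van der Vaart (1998) and Brunel (2025). For convex Lipschitz problems on the unit ball, the number of observations needed for excess cost $\varepsilon$ is $n/\varepsilon+1/\varepsilon^2$ up to logarithms [Feldman (2016), Carmon, Livni and Yehudayoff (2024)]. For other measures, Pennanen and Koivu (2005) prove consistency. Homem-de-Mello (2008) and Heitsch, Leövey and Römisch (2016) carry rates of integration over to optimization under structural or smoothness conditions. Chiang and Rafi (2026) treat a particular form of dependence, and Nguyen, Westerhout and Guo (2026) start from a uniform limit theorem for the objective. We know of no earlier determination of what accuracy for single integrals implies.

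Our only hypothesis on $P^\nu$, stated in Section 2, is that for an even integer $q$ the $q$th moment of each integration error obeys the bound that holds for independent samples. The case $q=2$ is a bound on the mean square error.

Section 3 treats convex integrands with a bounded Lipschitz constant on a compact convex set. For $n\ge2$, the worst case over such problems and measures is
$$\Delta^\nu\asymp\nu^{-\min\{1/2,\;q/(n-1)\}}.$$
For $q=2$ and $n>5$, the lower bound is attained by every binary digital net, on a two-stage program with linear recourse whose approximating problem has a unique solution. In the worst case such nets need a number of scenarios exponential in $n$, whatever linear scrambling and digital shift are applied.

Section 4 treats Lipschitz integrands that are almost surely differentiable at $x^*$, under standard second-order conditions on $Ef$. The first-order expansion of $x^\nu$, from which asymptotic normality follows, holds for all such problems and measures if and only if $n<q$. For $n>q$ the worst-case error has order $\nu^{-q/(2n)}$. For convex integrands whose expectation is twice differentiable at $x^*$, and for differences of such integrands, the expansion holds in every dimension.

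In Section 5 we prove that nets with Owen's nested scrambling satisfy the moment hypothesis for every $q$. Thus two standard randomizations of the same points, with equal variance for every integrand, can give different rates in optimization.

The lower bounds are worst-case statements. Their integrands oscillate rapidly in $\xi$, and they do not contradict the favorable results known under smoothness in $\xi$.

**2. Examples.** Let $(\Xi,\mathscr A,P)$ be a probability space. The $P^\nu$ are random probability measures on it, defined on a sample space with probability $\mu$, and $\nu$ runs through an infinite set of positive integers. Write
$$Eg=\int g\,dP,\qquad E^\nu g=\int g\,dP^\nu,\qquad D^\nu=E^\nu-E,\qquad\sigma=\nu^{-1/2}.$$
The norms of $L^q(P)$ and $L^q(\mu)$ are $\|\cdot\|_q$ and $\|\cdot\|_{q,\mu}$, and $B$ is the closed Euclidean unit ball. Throughout, $q\ge2$ is an even integer. The constants $C$ may change from line to line.

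ASSUMPTION 2.1 (Accuracy of order $q$). There is a constant $\kappa$ such that, for all $\nu$ and all bounded measurable $g$,
$$\|D^\nu g\|_{q,\mu}\le\kappa\sigma\|g\|_q. \tag{2.1}$$

In particular, $P^\nu$ almost surely gives no mass to a given $P$-null set, so such sets can be ignored. The empirical measure satisfies (2.1) for all $q$, by the Marcinkiewicz–Zygmund inequality. Latin hypercube samples satisfy it for $q=2$ [Owen (1997)], as do stationary reversible Markov chains with a spectral gap.

In the remaining examples, $\Xi=\mathbb F_2^{\mathbb N}$ is the space of binary sequences and $P$ is the law of fair coin tossing. We call this the *binary space*. By interleaving digits, it also represents the uniform distribution on $[0,1)^s$.

EXAMPLE 2.2 (Limited independence). If any $q$ of the observations are independent with law $P$, then $D^\nu g$ has the same $q$th moment as under full independence, so (2.1) holds.

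The following construction is that of Alon, Babai and Itai (1986). Let $\nu=2^m$. For $\alpha$ in the field with $2^m$ elements, let $h(\alpha)\in\mathbb F_2^{mq/2}$ list the binary coordinates of $\alpha,\alpha^3,\dots,\alpha^{q-1}$. Any $q$ of the vectors $(1,h(\alpha))$ are linearly independent. Hence, if $Z_0,\dots,Z_{mq/2}$ are independent with law $P$, any $q$ of the $\nu$ points
$$\xi^\alpha=Z_0+\sum_l h_l(\alpha)Z_l$$
are independent with law $P$. All these points lie in an affine subspace of $\Xi$ with at most $\nu^{q/2}$ elements.

EXAMPLE 2.3 (Digital nets and linear scrambling). A *digital rule* with $\nu=2^m$ points is the image of the uniform distribution on $\mathbb F_2^m$ under an affine map into $\Xi$. A *$(t,m,s)$-net* is a system of $2^m$ points of $[0,1)^s$ with exactly $2^t$ points in every dyadic box of volume $2^{t-m}$. The first $2^m$ Sobol' points have both properties, with $t$ depending only on $s$.

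*Linear scrambling* [Matoušek (1998)] multiplies the digit sequence of each coordinate by a random lower triangular binary matrix with unit diagonal, and then adds a random sequence. It is the randomization commonly found in software. It turns a digital rule into a digital rule.

EXAMPLE 2.4 (Nested scrambling). Owen (1995) attaches an independent fair bit $\pi_{j,v}$ to each coordinate $j$ and each finite binary word $v$. In coordinate $j$ of each point, the digit that follows the initial word $v$ is increased by $\pi_{j,v}$ modulo 2.

Under both scramblings each point has law $P$, and $E^\nu g$ has the same variance for every $g\in L^2(P)$ [Matoušek (1998), Owen (2003)]. For a $(t,m,s)$-net this variance is at most $2^t3^s\nu^{-1}\operatorname{var}g$ [Owen (1998)]. So both satisfy (2.1) with $q=2$ when $s$ and $t$ are fixed. For $s=1$ and $t=0$, the variance never exceeds that of independent sampling.

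For an integer $k\ge1$ with binary digits $k_1,k_2,\dots$, let $\chi_k(\xi)=(-1)^{\sum k_i\xi_i}$ be the Walsh function. It is continuous on $\Xi$, and $E\chi_k=0$.

LEMMA 2.5. *Let $N$ be a power of 2. If $P^\nu$ is carried by an affine subspace with at most $N$ elements, then some $\chi_k$ with $1\le k<2N$ is constant on that subspace. If $P^\nu$ is a digital rule, then $E^\nu\chi_k\in\{0,1,-1\}$ for all $k$.*

PROOF. The linear forms $\sum k_i\xi_i$ with $0\le k<2N$ make up a space of dimension $\log_2N+1$. A nonzero one must therefore vanish on the direction of the subspace. For the second claim, an affine function on $\mathbb F_2^m$ is either constant or takes its two values equally often. □

The rare event that a given Walsh function is constant on a linearly scrambled net is known to dominate the variance of integration [Pan and Owen (2023)]. An optimizer can seek out the function for which this event occurs.

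**3. Convex problems: Excess cost of optimal solutions.** We work with the following class.

ASSUMPTION 3.1 (Convexity). The set $S\subset R^n$ is compact and convex, with diameter $d>0$. The integrand $f$ equals $f_0$ for $x\in S$ and $+\infty$ otherwise. The function $f_0$ is bounded and measurable in $\xi$ for each $x$, and is convex and $\beta$-Lipschitz in $x\in R^n$ for each $\xi$.

The proof of the upper bound uses two geometric lemmas.

LEMMA 3.2. *Let $\mathcal E$ be a centered ellipsoid with semiaxes $e_1,\dots,e_n$, and let $\psi\ge0$ be convex on $y+\mathcal E$. Put $M=\sum_i[\psi(y+e_i)+\psi(y-e_i)]$. If $0<\eta\le n^{-1/2}$, then*
$$|\psi(z)-\psi(y)|\le\eta\sqrt n\,M\qquad\text{for } z\in y+\eta\mathcal E.$$

PROOF. Write $z=y+\tau u$ with $\tau=\eta\sqrt n\le1$ and $u\in\mathcal E/\sqrt n$. The points $\pm u$ lie in the convex hull of the $\pm e_i$, so $\psi(y\pm u)\le M$. Convexity gives $\psi(z)\le(1-\tau)\psi(y)+\tau M$ and $(1+\tau)\psi(y)\le\psi(z)+\tau M$. □

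Coverings of the next type and size are due to Arya, da Fonseca and Mount (2024). We give a short proof of the form that we need.

LEMMA 3.3. *Let $n\ge2$, and let $K$ be compact and convex with $B\subset K\subset nB$. For $k\ge1$ and $0<\eta\le1/2$, the set $(1-2^{-k})K$ is covered by at most*
$$C\eta^{-n}2^{k(n-1)/2}$$
*ellipsoids $y+\eta\mathcal E$, where $y\in(1-2^{-k})K$, $\mathcal E$ is centered and $y+\mathcal E\subset K$. The constant depends only on $n$.*

PROOF. We use a self-concordant barrier [Nesterov and Nemirovskii (1994), Chapter 2]. There is a smooth function $\Phi$ on the interior of $K$, with positive definite Hessian, that has the following two properties. Write $\|u\|_y^2=u\cdot\nabla^2\Phi(y)u$.

(a) If $a=\|z-y\|_y<1$, then $z$ is interior to $K$ and $(1-a)\|u\|_y\le\|u\|_z\le(1-a)^{-1}\|u\|_y$ for all $u$.

(b) $\nabla\Phi(y)\cdot(z-y)\le\vartheta$ for all $z\in K$, where $\vartheta$ depends only on $n$.

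Let $\mathcal E(y)=\{u\mid\|u\|_y\le1\}$, so that $y+\mathcal E(y)\subset K$. Take a maximal family of points $y_j\in(1-2^{-k})K$ for which the small ellipsoids $y_j+(\eta/4)\mathcal E(y_j)$ are disjoint. For any $y\in(1-2^{-k})K$, the small ellipsoid of $y$ meets that of some $y_j$. Applying (a) twice at a common point gives
$$\|y-y_j\|_{y_j}\le(\eta/4)\bigl(1+(8/7)^2\bigr)\le\eta .$$
Thus the ellipsoids $y_j+\eta\mathcal E(y_j)$ form a cover.

To count them, use the measure $V$ with density $(\det\nabla^2\Phi)^{1/2}$. By (a), each small ellipsoid has $V$-measure at least $\eta^n/C$. Each lies in $\frac12y_j+\frac12K\subset(1-2^{-k-1})K$. Apart from the origin, this last set is the union of the shells
$$T_i=(1-2^{-i-1})K\setminus(1-2^{-i})K,\qquad 0\le i\le k.$$
The Lebesgue measure of $T_i$ is at most $C2^{-i}$. For $y\in T_i$ we have $y+2^{-i-1}B\subset K$, so $|\nabla\Phi(y)|\le\vartheta2^{i+1}$ by (b). Since $\nabla\Phi$ is injective, a change of variables gives $\int_{T_i}\det\nabla^2\Phi\le C2^{in}$. By the Cauchy–Schwarz inequality, $V(T_i)\le C2^{i(n-1)/2}$. Summing over $i$ completes the proof. □

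We now control the integration error on a set where the expectation is small. The error is split into increments along rays. Close to the boundary there are many increments to control, but each has a small range. Put
$$\bar n=\max\{n,\,2q+1\}.$$

LEMMA 3.4. *Suppose that Assumption 2.1 holds. Let $K\subset R^n$ be compact and convex, and let $0<\varepsilon\le1$. Let $h(x,\xi)$ be measurable in $\xi$ and convex in $x\in K$, with $0\le h\le3$ and $Eh(x)\le\varepsilon$ on $K$. Suppose also that*
$$|h(x,\xi)-h(x',\xi)|\le3\tau\quad\text{whenever }x,x'\in K,\ x-x'\in\tau(K-K). \tag{3.1}$$
*Then, with $C$ depending only on $n$, $q$ and $\kappa$,*
$$\mu\Bigl[\sup_{x\in K}|D^\nu h(x)|>\varepsilon/4\Bigr]\le C\sigma^q\varepsilon^{-(\bar n-1)/2}.$$

PROOF. The hypotheses are preserved by affine changes of variables. They are also preserved if $K$ is multiplied by a cube of variables on which $h$ does not depend. We may therefore suppose that $K$ has full dimension $n=\bar n$. By John's theorem we may also suppose that $B\subset K\subset nB$.

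Put $\lambda_k=1-2^{-k}$, and let $k_*$ be the least integer with $2^{-k_*}\le\varepsilon/72$. For $k\ge1$ and $z\in\lambda_kK$, set
$$I_k(z,\xi)=h(z,\xi)-h(\lambda_{k-1}z/\lambda_k,\xi).$$
By (3.1), $|I_k|\le3\cdot2^{-k}$, and for $x\in K$,
$$|D^\nu h(x)|\le|D^\nu h(0)|+\sum_{k=1}^{k_*}|D^\nu I_k(\lambda_kx)|+\varepsilon/12. \tag{3.2}$$
Since $\|h(0)\|_q^q\le3^{q-1}\varepsilon$, the first term exceeds $\varepsilon/12$ with probability at most $C\sigma^q\varepsilon^{1-q}$. This is within the asserted bound.

Let $\eta\le n^{-1/2}$ be a small constant, to be fixed below, and put
$$\eta_k=\eta\,2^{-(k_*-k)/(2(n+q))}.$$
Cover $\lambda_kK$ as in Lemma 3.3, with $\eta_k$ in place of $\eta$. For each ellipsoid of the cover, let $l(\xi)$ and $u(\xi)$ be the infimum and supremum of $I_k(\cdot,\xi)$ over its intersection with $\lambda_kK$.

Both terms in the definition of $I_k$ are nonnegative convex functions on $K$, with expectation at most $\varepsilon$. Lemma 3.2 therefore gives
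$$E(u-l)\le C_0\eta_k\varepsilon,$$
where $C_0$ depends only on $n$. Since $E|I_k|\le2\varepsilon$ at the center of the ellipsoid, $E|l|$ and $E|u|$ are at most $C\varepsilon$. Together with the bound on $|I_k|$, this yields
$$\|l\|_q^q+\|u\|_q^q\le C2^{-k(q-1)}\varepsilon .$$
By (2.1) and Markov's inequality,
$$\mu\bigl[\max\{|D^\nu l|,|D^\nu u|\}>\eta_k\varepsilon\bigr]\le C\sigma^q\eta_k^{-q}2^{-k(q-1)}\varepsilon^{1-q}.$$
Put $p=(n-1)/2-(q-1)$, and note that $p\ge1$. The sum of these probabilities over all ellipsoids and all $k\le k_*$ is at most
$$C\sigma^q\varepsilon^{1-q}\eta^{-n-q}\sum_{k\le k_*}2^{(k_*-k)/2}2^{kp}\le C\eta^{-n-q}\sigma^q\varepsilon^{1-q-p}=C\eta^{-n-q}\sigma^q\varepsilon^{-(n-1)/2}.$$

Outside these events, $|D^\nu I_k(z)|\le(1+C_0)\eta_k\varepsilon$ for all $z$ and $k$, because $P^\nu$ is a positive measure. Choose $\eta$, depending only on $n$ and $q$, so that $(1+C_0)\sum_{k\le k_*}\eta_k\le1/12$. The conclusion now follows from (3.2). □

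THEOREM 3.5 (Upper bound). *Under Assumptions 2.1 and 3.1, for $0<\varepsilon\le1$,*
$$\mu[\Delta^\nu>\varepsilon\beta d]\le C\nu^{-q/2}\varepsilon^{-\max\{q,\,(n-1)/2\}},$$
*where $C$ depends only on $n$, $q$ and $\kappa$.*

PROOF. By scaling, let $\beta=d=1$. Fix $x^*\in\arg\min Ef$. There is a subgradient $v$ of $Ef_0$ at $x^*$ with $v\cdot(x-x^*)\ge0$ on $S$. It can be written as $v=Eg$, where $g(\xi)\in\partial f_0(x^*,\xi)$ is measurable [Clarke (1983), Section 2.7]. Following the use of Bregman divergences by Carmon, Livni and Yehudayoff (2024), put
$$h(x,\xi)=f_0(x,\xi)-f_0(x^*,\xi)-(g(\xi)-v)\cdot(x-x^*).$$
On $S$ this function is convex, nonnegative and 3-Lipschitz. It vanishes at $x^*$, and $Eh=Ef-\inf Ef$. With $z^\nu=D^\nu g$,
$$E^\nu f(x)-E^\nu f(x^*)=E^\nu h(x)+z^\nu\cdot(x-x^*). \tag{3.3}$$

Let $K=\{x\in S\mid Eh(x)\le\varepsilon\}$. By (2.1) and Lemma 3.4, the inequalities
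$$|z^\nu|\le\varepsilon/4\qquad\text{and}\qquad\sup_K|D^\nu h|\le\varepsilon/4$$
hold except on an event whose probability satisfies the stated bound.

Suppose they hold and some minimizer $x^\nu$ has excess cost greater than $\varepsilon$. The segment from $x^*$ to $x^\nu$ contains a point $x$ with $Eh(x)=\varepsilon$. At this point the left side of (3.3) is nonpositive by convexity, while the right side is at least $\varepsilon/2$. This is a contradiction. □

Thus $\Delta^\nu=O_p(\nu^{-\min\{1/2,\,q/(n-1)\}})$ for $n\ge2$. The order $\nu^{-1/2}$ cannot be improved uniformly, even for independent samples: take $f_0=x(\chi_1(\xi)+\nu^{-1/2})$ on $[-1,1]$.

The other exponent is also exact. The construction below adapts the spherical caps of Feldman (2016), who used them for independent samples in high dimension.

THEOREM 3.6 (Lower bound). *Let $(\Xi,P)$ be the binary space, let $n\ge2$ and $S=B$, and let $N$ be a power of 2. There are two integrands satisfying Assumption 3.1, with $\beta=2$, that have the following properties.*

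(i) *For the first, every $P^\nu$ carried by an affine subspace with at most $N$ elements satisfies*
$$\Delta^\nu\ge\tfrac1{24}(2N)^{-2/(n-1)}. \tag{3.4}$$

(ii) *For the second, every digital rule with $N$ points satisfies* (3.4), *and $E^\nu f$ has a unique minimizer.*

*Both integrands can be chosen independently of $N$ if $2N$ is replaced by $8N\log^2(2N)$ in* (3.4).

PROOF. For fixed $N$, let $\rho_k=\frac12(2N)^{-1/(n-1)}$ for $1\le k<2N$. For the last assertion, let instead $\rho_k=\frac12[4k\log^2(k+1)]^{-1/(n-1)}$ for all $k\ge1$. In both cases the $\rho_k$ are nonincreasing and $\sum(2\rho_k)^{n-1}<1$. It suffices to find a minimizer with excess cost at least $\rho_k^2/6$ for some $k<2N$.

A spherical cap of angular radius $a\le\pi/2$ has normalized area at most $\frac12\sin^{n-1}a$. We can therefore choose unit vectors $v_k$ successively, so that the angle between $v_k$ and $\pm v_l$ exceeds $2\rho_l$ for all $l<k$. The caps
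$$\{x\in B\mid\theta v_k\cdot x>\cos\rho_k\},\qquad\theta=\pm1,$$
are then pairwise disjoint. Define
$$f_0(x,\xi)=\max\Bigl\{0,\ \sup_k\bigl(-\chi_k(\xi)\,v_k\cdot x-\cos\rho_k\bigr)\Bigr\}. \tag{3.5}$$
This function is convex and 1-Lipschitz. On $B$ it vanishes outside the caps. In the cap around $\theta v_k$, it equals $\theta v_k\cdot x-\cos\rho_k$ if $\chi_k(\xi)=-\theta$, and it equals 0 if $\chi_k(\xi)=\theta$.

Hence $\min_BEf_0=0$. If $x$ is a unit vector within angle $\rho_k/2$ of $\theta v_k$, then
$$Ef_0(x)\ge\tfrac12\bigl(\cos(\rho_k/2)-\cos\rho_k\bigr)\ge\rho_k^2/6. \tag{3.6}$$

By Lemma 2.5, some $\chi_k$ with $k<2N$ has a constant value $\theta$ on the support of $P^\nu$. Then $E^\nu f_0$ vanishes on the whole cap around $\theta v_k$. So $\theta v_k$ is a minimizer, and (3.6) proves (i).

For (ii), put $\gamma_1=1/2$ and $\gamma_{k+1}=\gamma_k\rho_k/8$. Replace $f_0$ by $f_0-b(\xi)\cdot x$, where
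$$b(\xi)=\sum_k\gamma_k\chi_k(\xi)v_k .$$
We have $|b|\le1$ and $Eb=0$, so the true objective is unchanged.

Let $k$ be the first index with $E^\nu\chi_k\neq0$. By Lemma 2.5, $k<2N$ and $\theta=E^\nu\chi_k=\pm1$. Moreover,
$$|E^\nu b-\gamma_k\theta v_k|\le\sum_{l>k}\gamma_l\le\gamma_k\rho_k/4 .$$
The unit vector $x^\nu=E^\nu b/|E^\nu b|$ is therefore within angle $\rho_k/2$ of $\theta v_k$. It is the only minimizer of $-E^\nu b\cdot x$ on $B$, and the nonnegative term $E^\nu f_0$ vanishes there. So it is the unique solution, and (3.6) applies. □

With Example 2.2, where $N=\nu^{q/2}$, part (i) gives $\Delta^\nu\ge c\,\nu^{-q/(n-1)}$. This matches Theorem 3.5 for $n\ge2q+1$. The critical dimension is therefore $2q+1$, and it is 5 when only the mean square error is controlled.

For fixed $N$, the function (3.5) is the value of a linear second-stage program with one variable and complete recourse. Its data depend on $\log_2N+1$ fair coins. By part (ii), no digital rule with fewer than $\frac12(24\varepsilon)^{-(n-1)/2}$ points guarantees excess cost $\varepsilon$ on this class of problems, however it is chosen.

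The optimal value gives no warning of this. By (3.3),
$$E^\nu f(x^*)-d\,|z^\nu|\le\inf E^\nu f\le E^\nu f(x^*),$$
so its error is $O_p(\nu^{-1/2})$ in every dimension.

**4. Asymptotics, convergence rates.** We now drop convexity and suppose instead that the true solution is well determined.

ASSUMPTION 4.1 (Second-order conditions). The integrand is $f(x,\xi)=f_0(x,\xi)+\Psi(x)$, where $\Psi$ is proper and lower semicontinuous with bounded effective domain $S$. The function $f_0$ is bounded and measurable in $\xi$ for each $x$, and is $\beta$-Lipschitz in $x\in R^n$ for each $\xi$. There is a point $x^*\in S$ such that:

(i) for $P$-almost all $\xi$, $f_0(\cdot,\xi)$ is differentiable at $x^*$, with gradient $g(\xi)$;

(ii) $Ef(x)\ge Ef(x^*)+c|x-x^*|^2$ for all $x$ and some $c>0$;

(iii) the functions $Q_\tau(u)=\tau^{-2}[Ef(x^*+\tau u)-Ef(x^*)]$ epi-converge to a function $Q$ as $\tau\downarrow0$, and for each $z$ the function $Q(u)+z\cdot u$ has a unique minimizer $\Gamma(z)$.

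If $Ef$ has a positive definite Hessian $H$ at $x^*$, then $\Gamma(z)=-H^{-1}z$. Active constraints generally make $\Gamma$ singular or nonlinear [King and Rockafellar (1993)]. In all cases $Q$ is positively homogeneous of degree 2, so $\Gamma$ is positively homogeneous of degree 1.

We shall also consider the following additional structure.

ASSUMPTION 4.2 (Differences of convex functions). We have $f_0=f_1-f_2$. Each $f_i$ is bounded and measurable in $\xi$, convex and uniformly Lipschitz in $x$, and almost surely differentiable at $x^*$. Each $Ef_i$ has a second-order Taylor expansion at $x^*$.

We need the usual chaining estimate with $q$th moments. Its use with $q>n$ is classical [Ibragimov and Has'minskii (1981)].

Let $\phi(x,\xi)$ be bounded and measurable in $\xi$, and $L$-Lipschitz in $x$, on a ball of radius $r$. Let $\mathcal N_k$ be a $2^{-k}r$-net of the ball with at most $C2^{kn}$ points, where $\mathcal N_0$ is the center. Link each point of $\mathcal N_k$ to a nearest point of $\mathcal N_{k-1}$. By (2.1), the largest increment of $D^\nu\phi$ along these links has $L^q(\mu)$-norm at most $CLr\sigma2^{k(n/q-1)}$. Hence, for $k_0\le k_1$,
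$$\sup|D^\nu\phi|\le\max_{\mathcal N_{k_0}}|D^\nu\phi|+Y+2Lr2^{-k_1},\qquad\|Y\|_{q,\mu}\le CLr\sigma\sum_{k_0<k\le k_1}2^{k(n/q-1)}. \tag{4.1}$$
If $n<q$, we may take $k_1=\infty$.

Put $r_0=2+2\operatorname{diam}S$ and $z^\nu=D^\nu g$. Define
$$R(x,\xi)=f_0(x,\xi)-f_0(x^*,\xi)-g(\xi)\cdot(x-x^*),\qquad W(r)=\sup_{|x-x^*|\le r}|D^\nu R(x)|.$$

LEMMA 4.3. *Under Assumptions 2.1 and 4.1, for $\eta>0$ and $0<r\le r_0$,*
$$\mu[W(r)>\eta r^2]\le C_\eta\sigma^q\times\begin{cases}r^{-n}&\text{if }n>q,\\ r^{-q}\log^q(2r_0/r)&\text{if }n=q,\\ r^{-q}\,\tilde\omega(r)&\text{if }n<q\text{ or Assumption 4.2 holds,}\end{cases}$$
*where $\tilde\omega$ is bounded and tends to 0 as $r\downarrow0$.*

PROOF. The function $R$ is $2\beta$-Lipschitz and vanishes at $x^*$.

For $n\ge q$, use (4.1) with $k_0=0$ and with the least $k_1\ge0$ for which the last term is at most $\eta r^2/2$. Then $2^{k_1}\le C_\eta/r$, and Markov's inequality for $Y$ gives the first two bounds.

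For $n<q$, put
$$\omega(r)=r^{-1}\Bigl\|\sup_{|x-x^*|\le r}|R(x)|\Bigr\|_q .$$
This is bounded, and it tends to 0 by Assumption 4.1(i) and bounded convergence. By (4.1),
$$\|W(r)\|_{q,\mu}\le C\sigma r\,\inf_{k_0}\bigl[2^{k_0n/q}\omega(r)+2^{-k_0(1-n/q)}\bigr].$$
The infimum is bounded and tends to 0 with $r$, so Markov's inequality gives the third bound.

Under Assumption 4.2 it suffices to treat the remainders $R_i$ of the two functions $f_i$ separately, with $\eta/2$ in place of $\eta$. Each $R_i$ is nonnegative and convex. Its expectation is at most $C|x-x^*|^2$, by the Taylor expansion near $x^*$ and by the Lipschitz bound elsewhere.

Cover $x^*+rB$ by at most $C\delta^{-n}$ balls $y+\delta rB$ with centers in it. Let $l$ and $u$ be the infimum and supremum of $R_i$ over the intersection of one such ball with $x^*+rB$. Lemma 3.2, with $\mathcal E=rB$, gives $E(u-l)\le C\delta r^2$. Fix $\delta$ so that this is at most $\eta r^2/4$.

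The $L^q(P)$-norms of $l$ and $u$ are at most $r\omega_i(r)$, where $\omega_i$ is defined as above and tends to 0. By (2.1), the probability that any of the finitely many $|D^\nu l|$ and $|D^\nu u|$ exceeds $\eta r^2/4$ is at most $C_\eta\sigma^qr^{-q}\omega_i(r)^q$. □

THEOREM 4.4. *Suppose that Assumptions 2.1 and 4.1 hold, and let $x^\nu$ be any measurable selection of $\arg\min E^\nu f$.*

(i) *If $n>q$, then $x^\nu-x^*=O_p(\nu^{-q/(2n)})$. If $n=q$, then $x^\nu-x^*=O_p(\nu^{-1/2}\log\nu)$.*

(ii) *If $n<q$, or if Assumption 4.2 holds, then $\Gamma$ is continuous and*
$$x^\nu-x^*=\Gamma(z^\nu)+o_p(\nu^{-1/2}). \tag{4.2}$$
*If, in addition, $\sqrt\nu z^\nu$ converges in distribution to $Z$, then $\sqrt\nu(x^\nu-x^*)$ converges in distribution to $\Gamma(Z)$.*

PROOF. For $x\in S$,
$$E^\nu f(x)-E^\nu f(x^*)=Ef(x)-Ef(x^*)+z^\nu\cdot(x-x^*)+D^\nu R(x). \tag{4.3}$$
For $0<\rho\le1$, let $A(\eta,\rho)$ be the event that $W(r)\le\eta r^2$ for all $r=2^j\rho\le r_0$, $j\ge0$. On this event,
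$$|D^\nu R(x)|\le4\eta\max\{|x-x^*|,\rho\}^2\qquad\text{for }x\in S.$$
If $\eta\le c/8$, then (4.3) and Assumption 4.1(ii) give
$$|x^\nu-x^*|\le\max\{\rho,\ 2|z^\nu|/c\}. \tag{4.4}$$
Also $z^\nu=O_p(\sigma)$, by (2.1).

For (i), take $\rho=M\sigma^{q/n}$ if $n>q$, and $\rho=M\sigma\log\nu$ if $n=q$. Sum the bounds of Lemma 4.3 over $j$. For large $\nu$, the event $A(c/8,\rho)$ fails with probability at most $CM^{-q}$ when $M\ge1$. Now (4.4) proves (i).

For (ii), take $\rho=\sigma$. The event $A(\eta,\sigma)$ fails with probability at most $C_\eta\sum_j2^{-jq}\tilde\omega(2^j\sigma)$, the sum being over $2^j\sigma\le r_0$. This tends to 0 for each $\eta$. Hence there are $\eta_\nu\to0$ with $\mu[A(\eta_\nu,\sigma)]\to1$. On this event, by (4.3), the vector $(x^\nu-x^*)/\sigma$ minimizes
$$Q_\sigma(u)+(z^\nu/\sigma)\cdot u+e^\nu(u),$$
where $|e^\nu(u)|\le4\eta_\nu\max\{1,|u|\}^2$ on the domain of $Q_\sigma$.

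Consider any deterministic sequence of problems of this form in which the linear coefficients converge to some $z$. Their minimizers are bounded, since $Q_\sigma(u)\ge c|u|^2$ and $Q_\sigma(0)=0$. By epi-convergence, every cluster point minimizes $Q(u)+z\cdot u$, so the minimizers converge to $\Gamma(z)$. The same argument, with $Q$ in place of $Q_\sigma$, shows that $\Gamma$ is continuous.

It follows that the distance between the minimizer and $\Gamma(z^\nu/\sigma)$ tends to 0, uniformly as long as $z^\nu/\sigma$ stays bounded. Tightness of $z^\nu/\sigma$ and homogeneity of $\Gamma$ give (4.2). The last claim follows by continuous mapping. □

If $Z$ has law $N(0,\Sigma_1)$ and $\Gamma=-H^{-1}$, the limit is $N(0,H^{-1}\Sigma_1H^{-1})$. This is the conclusion of Theorem 4.8 of Dupačová and Wets (1988), obtained here with no hypothesis at the random point $x^\nu$. The use of convexity to turn pointwise estimates into uniform ones goes back at least to Hjort and Pollard (1993).

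Without Assumption 4.2, the restriction $n<q$ cannot be removed.

THEOREM 4.5. *Let $(\Xi,P)$ be the binary space and let $n\ge2$. There are a constant $c'>0$ and an integrand satisfying Assumption 4.1, with $S=B$, $x^*=0$, $g=0$ and $Ef(x)=|x|^2$ on $B$, that have the following property. Whenever $N$ is a power of 2 and $P^\nu$ is carried by an affine subspace with at most $N$ elements, every minimizer of $E^\nu f$ satisfies*
$$|x^\nu-x^*|\ge c'N^{-1/n}.$$

PROOF. Let $r_j=a2^{-j/n}$ for $j\ge0$, with $0<a<1$. If $a$ is small, the shell $\{r_{j+1}<|x|<r_j\}$ contains at least $r_j^{-n}/C\ge2^j$ disjoint balls of radius $r_j^2$. Denote the centers of $2^j$ of them by $y_k$, $2^j\le k<2^{j+1}$.

Let $\psi$ be a smooth function supported in $B$, with maximum 2 and minimum $-2$. Let $\Psi(x)=|x|^2$ on $B$ and $\Psi=+\infty$ elsewhere, and put
$$f_0(x,\xi)=\sum_{j\ge0}\ \sum_{2^j\le k<2^{j+1}}\chi_k(\xi)\,r_j^2\,\psi\bigl((x-y_k)/r_j^2\bigr).$$
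The summands have disjoint supports and a common Lipschitz constant, so $f_0$ is uniformly Lipschitz in $x$. Also $Ef_0=0$ and $|f_0(x,\xi)|\le8|x|^2$. Thus Assumption 4.1 holds with $g=0$.

By Lemma 2.5, $E^\nu\chi_k=\pm1$ for some $k<2N$. Its level $j$ satisfies $2^j\le N$. At a suitable point of the $k$th ball, $E^\nu f\le r_j^2-2r_j^2$. Since $E^\nu f(x)\ge-8|x|^2$ everywhere, each minimizer satisfies
$$8|x^\nu|^2\ge r_j^2\ge a^2N^{-2/n}.\qquad\square$$

With Example 2.2 we obtain $|x^\nu-x^*|\ge c'\nu^{-q/(2n)}$, while $\Gamma(z^\nu)=0$. Hence the rate in Theorem 4.4(i) is exact for $n>q$.

For every $n\ge q$, the expansion (4.2) fails and $\sqrt\nu(x^\nu-x^*)$ has no centered normal limit, degenerate or not. At $n=q$ we do not know whether the factor $\log\nu$ in the upper bound can be removed. For $q=2$, the same conclusions hold for every linearly scrambled digital net with fixed $s$ and $t$.

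In this example the gradient at $x^*$ is estimated without error and the Hessian is nonsingular. So Assumption 4.7(i) of Dupačová and Wets cannot be deduced from a bound on variances.

**5. Nested scrambling.** Linear and nested scrambling cannot be told apart by second moments. We now show that nested scrambling satisfies Assumption 2.1 for every $q$. The case $q=2$ is due to Owen (1997, 1998). We have not found the general case in the literature.

We use the inequality of Burkholder (1988). If $d_0,d_1,\dots$ is a finite martingale difference sequence with values in a Hilbert space, the initial term included, then the $L^q$-norms of $|\sum d_i|$ and $(\sum|d_i|^2)^{1/2}$ are within a factor $C_q$ of each other. The constant depends only on $q$.

THEOREM 5.1. *Let $P^\nu$, with $\nu=2^m$, be the uniform distribution on a $(t,m,s)$-net after nested scrambling. For all $g\in L^q(P)$,*
$$\|D^\nu g\|_{q,\mu}\le C_q^{2s}\,2^{(t+s)/2}\,\nu^{-1/2}\|g\|_q. \tag{5.1}$$
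*Moreover, $\sqrt\nu\,\|D^\nu g\|_{q,\mu}\to0$ as $m\to\infty$, for fixed $g$, $s$ and $t$.*

PROOF. Each scrambled point has law $P$, so $\|D^\nu g\|_{q,\mu}\le2\|g\|_q$. By density, it suffices to prove (5.1) when $g$ depends on finitely many digits. All sums below are then finite.

In one coordinate, let $H_*=1$. For a binary word $v$, let $H_v$ equal $1$ on the sequences that begin with $v0$, $-1$ on those that begin with $v1$, and 0 elsewhere. For $\mathbf v=(v_1,\dots,v_s)$, where each entry is a word or the symbol $*$, let $H_{\mathbf v}$ be the product of the $H_{v_j}$. Its support is a dyadic box $A_{\mathbf v}$. Write
$$g=\sum_{\mathbf v}\hat g(\mathbf v)H_{\mathbf v},\qquad G^2=\sum_{\mathbf v}\hat g(\mathbf v)^2\,1_{A_{\mathbf v}}.$$
In each coordinate the Haar functions, with $*$ first and the words ordered by length, are martingale differences. Applying Burkholder's inequality to one coordinate at a time gives
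$$\|G\|_q\le C_q^s\|g\|_q. \tag{5.2}$$

The scrambling $\Pi_j$ of coordinate $j$ permutes the words of each length. The word $\Pi_jv$ depends only on the bits attached to proper prefixes of $v$. With $\theta_{j,v}=(-1)^{\pi_{j,v}}$, we have
$$H_{\Pi_jv}\circ\Pi_j=\theta_{j,v}H_v .$$
Put $\Pi_j*=*$ and $\theta_{j,*}=1$. Let $\Lambda$ be the uniform distribution on the unscrambled net, and let $w_{\mathbf v}=\int H_{\mathbf v}\,d(\Lambda-P)$. Then
$$D^\nu g=\sum_{\mathbf v}w_{\mathbf v}\,\hat g(\Pi\mathbf v)\prod_{j=1}^s\theta_{j,v_j}. \tag{5.3}$$

For $0\le j\le s$, let $Y_j$ be the Euclidean vector indexed by $(v_1,\dots,v_j)$ with entries
$$Y_j(v_1,\dots,v_j)=\sum_{v_{j+1},\dots,v_s}w_{\mathbf v}\,\hat g(\Pi\mathbf v)\prod_{i>j}\theta_{i,v_i}.$$
Thus $Y_0=D^\nu g$ and $Y_{j-1}=\sum_v\theta_{j,v}Y_j(\cdot,v)$.

Condition on the scramblings of all coordinates other than $j$. The vector $Y_j(\cdot,v)$ then depends only on bits attached to words shorter than $v$. So the last sum, in the order used above, is a sum of martingale differences. Burkholder's inequality gives $\|\,|Y_{j-1}|\,\|_{q,\mu}\le C_q\|\,|Y_j|\,\|_{q,\mu}$. After $s$ steps,
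$$\|D^\nu g\|_{q,\mu}\le C_q^s\Bigl\|\Bigl(\sum_{\mathbf v}w_{\mathbf v}^2\,\hat g(\Pi\mathbf v)^2\Bigr)^{1/2}\Bigr\|_{q,\mu}. \tag{5.4}$$

The measures $\Lambda$ and $P$ agree on dyadic boxes of volume at least $2^t/\nu$. If $P(A_{\mathbf v})\ge2^{t+s}/\nu$, then $H_{\mathbf v}$ is a combination of indicators of such boxes, so $w_{\mathbf v}=0$. Otherwise $A_{\mathbf v}$ lies in a dyadic box of volume $\min\{1,2^{t+s}/\nu\}$, and
$$|w_{\mathbf v}|\le\Lambda(A_{\mathbf v})\le2^{t+s}/\nu .$$
In both cases,
$$w_{\mathbf v}^2\le2^{t+s}\nu^{-1}\Lambda(A_{\mathbf v})=2^{t+s}\nu^{-1}P^\nu(A_{\Pi\mathbf v}).$$
The sum in (5.4) is therefore at most $2^{t+s}\nu^{-1}E^\nu G^2$. By Jensen's inequality, the $\mu$-expectation of $(E^\nu G^2)^{q/2}$ is at most $\|G\|_q^q$. Together with (5.2), this proves (5.1).

If $g$ depends only on the first $l$ digits of each coordinate, then $D^\nu g=0$ once $m\ge t+sl$. Density and (5.1) give the last assertion. □

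COROLLARY 5.2. *Let $P^\nu$ be as in Theorem 5.1, with $s$ and $t$ fixed, and let $n$ be arbitrary. Let $f=f_0+\Psi$, where $f_0$ is bounded and measurable in $\xi$ and uniformly Lipschitz in $x$, and $\Psi$ is proper and lower semicontinuous with bounded effective domain. Then*
$$\Delta^\nu=o_p(\nu^{-1/2}).$$
*If Assumption 4.1 holds, then also $x^\nu-x^*=o_p(\nu^{-1/2})$.*

PROOF. Take an even $q>n$. Apply (4.1) to $f_0$ on a ball containing the domain of $\Psi$, with $k_1=\infty$. The norm of $\sqrt\nu\,Y$ is uniformly small when $k_0$ is large. For fixed $k_0$, the maximum over $\mathcal N_{k_0}$ is $o_p(\sigma)$, by Theorem 5.1. Hence $\Delta^\nu\le2\sup|D^\nu f_0|=o_p(\sigma)$.

The second claim follows from (4.2), since $z^\nu=o_p(\sigma)$ and $\Gamma(0)=0$. □

Consider finally the Sobol' points in a fixed number of coordinates, and the fixed convex integrand of Theorem 3.6(ii) with $n\ge6$. Linear and nested scrambling estimate $Ef(x)$ with the same mean and variance at every $x$. Under nested scrambling the excess cost is $o_p(\nu^{-1/2})$. Under linear scrambling it is at least a constant multiple of $(\nu\log^2\nu)^{-2/(n-1)}$, for every $\nu=2^m$ with $m\ge1$ and every outcome of the randomization.
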